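\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rm}{R_{\mathrm{mix}}}
\newcommand{\Rk}{R_{\mathrm{known}}}
\newcommand{\Rf}{R_{\mathrm{free}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Price of Missing Priors in Multiclass Classification without Labels:\\ Sharp Minimax Bounds for Smooth Class Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiclass Classification without Labels (CWoLa) learns $K$ latent classes from $M$ unlabeled mixtures whose class proportions are hidden. Anchor regions make the problem identifiable, and experiments suggest that little accuracy is lost by not knowing the proportions. We quantify this loss for $\beta$-H\"older class densities on $[0,1]^d$ whose sum is bounded below. We fix $K\le M$ and let the mixing matrix range over a compact set of positive full-rank matrices with nonempty interior. Each class has mass at least $\gamma$ on an anchor region of arbitrary shape. Let $\kappa=\beta/(2\beta+d)$. For a large enough H\"older radius, and $\gamma$ and the density bound below constants, we prove that the minimax error for the mixing matrix from $n$ examples has order
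\[
\rho_n=\Big(\frac{\log n}{n}\Big)^{\kappa}\min\Big\{1,\frac{\log(1/\gamma)}{\log n}\Big\}^2 .
\]
The prior-free minimax excess classification risk is $\Omega(\rho_n)$. It exceeds the known-prior one, which has order $n^{-\kappa}$, by $O(\rho_n)$. The ratio of the two risks therefore tends to one when $\log(1/\gamma)\ll(\log n)^{1-\kappa/2}$, in particular for fixed $\gamma$, and to infinity when $\log(1/\gamma)\gg(\log n)^{1-\kappa/2}$. The main tool is a multiscale test that, in the first regime, locates the posterior simplex more accurately than the posterior itself can be learned.
\end{abstract}

\section{Introduction}

Scientific data often come without instance-level labels but in several samples of different composition. When the class proportions of these samples are known, they can stand in for labels~\cite{tang,wei}. Measuring them, however, usually takes the annotation or simulation that one hoped to avoid.

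We consider $K$ latent classes with densities $p_1,\dots,p_K$ and $M$ observed mixtures $q_m=\sum_k\pi_{mk}p_k$. The learner sees each example together with its mixture identity. It sees neither the class nor the mixing matrix $\Pi=(\pi_{mk})$.

Bonnet-Guerrini et al.~\cite{source} extended the binary CWoLa principle~\cite{cwola} to this setting. They show that the mixture posterior $g^\star(x)=\Pp(m\mid x)$ takes values in a simplex whose vertices determine $\Pi$, and that the vertices are identifiable if every class has an anchor region of positive mass. In their experiments with many mixtures, prior-free recovery comes close to an oracle that is given $\Pi$. They also caution that weak anchors degrade recovery.

Identifiability explains neither observation. The usual analysis estimates $g^\star$ and passes its error on to the fitted vertices. This makes the cost of finding $\Pi$ look at least as large as the cost of learning the classifier. We show that it can be of smaller order, and we determine when. In the H\"older model of Sec.~\ref{sec:main}, with $K$, $M$ and the dimension fixed, our contributions are:
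\begin{itemize}
\item We find the minimax rate for the mixture compositions, including all logarithmic factors and the dependence on the anchor mass $\gamma$. One estimator attains it for all $\gamma$.
\item We prove that priors are asymptotically free when $\log(1/\gamma)\ll(\log n)^{1-\kappa/2}$: at the same sample size, the prior-free minimax excess risk is $1+o(1)$ times the known-prior one. Beyond this threshold the ratio diverges.
\item We give a multiscale estimator for polynomial functionals of degree proportional to $\log n$. It removes the smoothing bias that would otherwise prevent matching bounds.
\end{itemize}

\section{Related Work}

\textbf{Classification without Labels.}
The posterior simplex appears in~\cite{source}, in concurrent work on jet flavors~\cite{fuente}, and earlier under the name latent label shift~\cite{roberts}. The theorems of these papers concern the population posterior. Katz-Samuels et al.~\cite{ksbs} give consistent demixing procedures. Without identifying assumptions, the Bayes classifier generally cannot be recovered~\cite{bakshi}.

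\textbf{Mixture proportion estimation and demixing.}
Identifiability alone permits arbitrarily slow convergence~\cite{bls}. Nearly parametric rates hold when anchor sets belong to a known VC class~\cite{scott}, and kernel separation conditions also yield rates~\cite{rst}. Fan et al.~\cite{fan} estimate smooth component densities at the optimal rate by running an anchor-word algorithm on logarithmically many bins. These methods rely on anchors that are visible through a simple family of sets or functions. We assume only a lower bound on anchor mass, and Theorem~\ref{thm:mix} shows that parametric rates are then impossible.

\textbf{Learning with class-conditional label noise.}
The closest classification result is by Reeve and Kab\'an~\cite{rk}. For two classes and $\beta\le1$, they estimate the extrema of the noisy posterior at rate $(\log n/n)^\kappa$ when the density is bounded below, and they determine the minimax excess risk up to logarithmic factors. Their model differs from ours: it allows metric spaces and margin conditions, and only the posterior has to be smooth. In our model the whole effect of unknown priors lies within such logarithmic factors. We are not aware of an earlier proof that the two nonparametric minimax risks are asymptotically equal.

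\textbf{Nonsmooth functionals.}
Polynomial approximation and moment matching go back to Lepski et al.~\cite{lns}; see also~\cite{cailow,wuyang}. Carpentier et al.~\cite{cdrv} estimate the minimum of a Gaussian mean vector that is attained on many coordinates. We take from them the inversion of a Chebyshev test and the type of priors used in the lower bound. The factor $\log^2(1/\gamma)$ has a counterpart in their rate. Their sequence model has no smoothing bias, which is the main obstacle here. Discarding products of fine-scale terms is known for functionals of fixed degree~\cite{kp,robins}, whereas Lemma~\ref{lem:multi} handles degree of order $\log n$. Our validation step uses the idea of sample amplification~\cite{amplify} and a standard loss correction~\cite{patrini}.

\section{Multiclass CWoLa from Finite Samples}
\label{sec:main}

We ask two questions: (Q1) \emph{How accurately can the posterior simplex be located?} and (Q2) \emph{How much classification accuracy is lost by having to locate it?}

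\paragraph{Setup and Assumptions.}
Let $2\le K\le M$. We observe $n$ independent copies of $(X,S)$, where $X\in[0,1]^d$ and $S\in\{1,\dots,M\}$ is the mixture identity. The class $Y$ is hidden. We assume:
\textbf{(A1)} \emph{Shared class-conditionals}: $\Pp(Y=k\mid S=m)=\pi_{mk}$, and $X$ has density $p_k$ given $Y=k$ and $S=m$.
\textbf{(A2)} \emph{Full column rank}: $\Pi$ lies in a known compact set $\PP$ of row-stochastic matrices with positive entries and rank $K$. The set has nonempty interior among row-stochastic matrices.
\textbf{(A3)} \emph{Anchor mass}: the set $\X_k=\{x:p_k(x)>0,\ p_j(x)=0\text{ for }j\ne k\}$ satisfies $\int_{\X_k}p_k\ge\gamma$.
\textbf{(A4)} \emph{Uniform sampling}: $\Pp(S=m)=1/M$.
\textbf{(A5)} \emph{Smoothness and coverage}: $\sum_kp_k\ge b>0$, and each $p_k$ is $\beta$-H\"older with radius $B$. That is, its derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $B$, and those of the top order are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

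A1--A4 are quantitative versions of the conditions in~\cite{source}, with positivity of $\Pi$ added. Any $\beta>0$ is allowed. We take $b\le1/2$, $B\ge B_0$ and $0<\gamma\le\gamma_0\le1/2$, where $B_0$ and $\gamma_0$ depend only on $(\beta,d,\PP)$. Apart from $\gamma\le1/2$, these restrictions are used only in the lower bounds. The constants $c,C>0$ and the meaning of ``large $n$'' depend on $(\beta,d,B,b,\PP)$ but not on $\gamma$, which may vary with $n$.

Write $\pi_k$ for the $k$th column of $\Pi$, $\bar\pi_k=\Pp(Y=k)$ for the effective prior, and $\mu=\sum_k\bar\pi_kp_k$ for the pooled density. The vertices are $v_k=\pi_k/(M\bar\pi_k)$, and $V=[v_1,\dots,v_K]$. As in~\cite{source}, Bayes' rule and $\Pi\mathbf 1=\mathbf 1$ give
\begin{equation}\label{eq:simplex}
g^\star(x)=\sum_{k=1}^K\Pp(Y=k\mid X=x)\,v_k,\qquad \Pi=V\diag(V^+\mathbf 1),
\end{equation}
where $V^+=(V^\top V)^{-1}V^\top$. In particular $g^\star=v_k$ on $\X_k$.

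Let $\dist(\Pi,\Pi')$ be the largest entrywise difference, minimized over column permutations. The aligned excess risk of a classifier $f$ is
\[
\Ex(f)=\min_\sigma\Pp\big(\sigma(f(X))\ne Y\big)-\inf_{f'}\Pp\big(f'(X)\ne Y\big),
\]
where $\sigma$ ranges over permutations. With suprema over $\Pi\in\PP$ and over $p=(p_k)$ satisfying A3 and A5, define
\[
\Rm=\inf_{\hat\Pi}\sup_{\Pi,p}\E\dist(\hat\Pi,\Pi),\qquad
\Rk=\sup_\Pi\inf_{\hat f}\sup_p\E\,\Ex(\hat f),\qquad
\Rf=\inf_{\hat f}\sup_{\Pi,p}\E\,\Ex(\hat f).
\]
Procedures may be randomized. Finally, put
\[
\kappa=\frac{\beta}{2\beta+d},\qquad \delta_n=\Big(\frac{\log n}{n}\Big)^\kappa,\qquad
\rho_n=\delta_n\min\Big\{1,\frac{\log(1/\gamma)}{\log n}\Big\}^2 .
\]

\subsection{Locating the posterior simplex}

We answer Q1 by testing which half-spaces contain the simplex. Let $G_n=\{0,1/n,\dots,1\}$, and let $H_\Pi(u)=\max_k\langle u,v_k\rangle$ be the support function of the simplex. All proofs are in Appendix~\ref{app}.

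\begin{theorem}[Half-Space Test]\label{thm:test}
Under A1--A5 and for large $n$, there are tests indexed by $(u,t)\in G_n^M\times G_n$, not depending on $\gamma$, with the following property. With probability at least $1-C/n$, every pair with $H_\Pi(u)\le t$ is accepted and every pair with $H_\Pi(u)\ge t+C\rho_n$ is rejected.
\end{theorem}

\begin{theorem}[Optimal Composition Recovery]\label{thm:mix}
Under A1--A5 and for large $n$,
\[
c\rho_n\le\Rm\le C\rho_n .
\]
The upper bound is attained by an estimator that does not depend on $\gamma$.
\end{theorem}

\textbf{Geometric Intuition.}
A standard estimate of $g^\star$ blurs each point of the posterior cloud by up to $\delta_n$. It decides whether the cloud crosses a hyperplane, except within a slab of that width. A Chebyshev polynomial of degree $D$ can be bounded on the permitted side of the slab and exceed $1/\gamma$ at distance of order $\delta_n\log^2(1/\gamma)/D^2$ on the other side. Its integral over the cloud then detects an anchor region that has crossed.

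The difficulty is that this distance is smaller than the smoothing bias, while refining all $D$ factors of the polynomial inflates the variance. We attach a complex weight $z^i$ to the $i$th finer scale. Smoothness bounds the signal on a circle $|z|>1$, and the noise is bounded on a circle $|z|<1$. Truncating the power series in $z$ exploits both bounds and allows $D\asymp\log n$.

\subsection{The price of missing priors}

The next theorem answers Q2. Note that the coefficient of $\Rk$ in its upper bound is exactly one.

\begin{theorem}[Price of Missing Priors]\label{thm:price}
Under A1--A5 and for large $n$, we have $cn^{-\kappa}\le\Rk\le Cn^{-\kappa}$ and
\begin{equation}\label{eq:price}
\max\{\Rk,\ c\rho_n\}\ \le\ \Rf\ \le\ \Rk+C\rho_n .
\end{equation}
Consequently, along any sequence $\gamma=\gamma_n\in(0,\gamma_0]$,
\[
\frac{\Rf}{\Rk}\longrightarrow
\begin{cases}
1&\text{if }\ \log(1/\gamma_n)/(\log n)^{1-\kappa/2}\to0,\\
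\infty&\text{if }\ \log(1/\gamma_n)/(\log n)^{1-\kappa/2}\to\infty.
\end{cases}
\]
\end{theorem}

For fixed $\gamma$ the ratio is $1+O((\log n)^{\kappa-2})$. For polynomially small $\gamma$ it has order $(\log n)^\kappa$, and it never has larger order.

When $\Pi$ is known, an estimate $\hat g$ of the posterior yields a classifier with excess risk at most $C\|\hat g-g^\star\|_{L^1(\mu)}$, by~\eqref{eq:simplex}. The lower bound on $\Rk$ therefore shows that $g^\star$ cannot be learned faster than $n^{-\kappa}$. In the first regime, the vertices are estimated at a strictly faster rate than the posterior.

\subsection{Recovery Procedure and Limitations}

Algorithm~\ref{alg} attains the upper bounds. It treats a known-prior learner as a black box, so we never need the leading constant of $\Rk$. Such a learner might be very sensitive to the matrix it is given, so it is not enough to give it $\hat\Pi$. We run it for every matrix in a fine net and use $\hat\Pi$ only to compare the results. Synthetic examples fill the places of the validation examples, so the learner still receives $n$ points.

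\begin{algorithm}[h]
\caption{Prior-free learning from a known-prior learner}\label{alg}
\begin{algorithmic}[1]
\Require $n$ pairs $(X_i,S_i)$; a known-prior learner $\mathsf A$; an $n^{-2}$-net $\NN\subset\PP$ of size at most $n^{C}$
\State Compute pilot density estimates $\hat q_1,\dots,\hat q_M$ from the first half of the sample
\State For $u\in G_n^M$, let $\hat H(u)$ be the smallest $t$ accepted in Theorem~\ref{thm:test} (or $1$ if there is none)
\State Let $\hat\Pi\in\NN$ minimize $\max_{u\in G_n^M}|H_{\hat\Pi}(u)-\hat H(u)|$
\State Move each example of the second half to a validation set with probability $\theta=n^{2\kappa-1}\log^6n$, and replace it by a draw from the pilot model
\State For each $\Pi'\in\NN$, form two candidates: the output of $\mathsf A$ given $\Pi'$ and the modified sample, and the plug-in rule $x\mapsto\arg\max_k\bar\pi'_k\,(\Pi'^+\hat q(x))_k$
\State \Return $\hat\Pi$ and the candidate with the largest corrected validation accuracy~\eqref{eq:acc}
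\end{algorithmic}
\end{algorithm}

\textbf{Scope and Failure Modes.}
(i) The results concern worst-case risk without a margin condition, and the procedure uses $\beta$, $B$ and $\PP$.
(ii) Both A1 and the lower bound on the pooled density are used in the proofs. We make no claim about the threshold without them.
(iii) The numbers of tests and of calls to $\mathsf A$ are polynomial in $n$, with exponents that grow with $M$ and $K$. The algorithm establishes a statistical limit and is not proposed for direct use. We do not claim that the fitting or bottleneck methods of~\cite{source} attain this limit.

\section{Discussion and conclusion}

For smooth classes under A1--A5, knowing the mixture proportions does not improve the minimax excess risk to first order, provided $\log(1/\gamma)\ll(\log n)^{1-\kappa/2}$. This allows anchor masses smaller than every power of $1/\log n$, with no assumption on the shape of the anchor regions. It gives a precise form to the empirical finding of~\cite{source} that prior-free recovery can approach the known-prior oracle. For much weaker anchors, every method loses an unbounded factor.

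At the critical scale the ratio of risks stays bounded, and we have not determined its limit. Other open questions are the threshold under margin conditions, adaptation to unknown smoothness, and whether a practical vertex-hunting rule can reach the rate $\rho_n$.

\appendix
\section{Proofs for Sec.~\ref{sec:main}}\label{app}

Write $\delta=\delta_n$. Let $h$ be the power of two with $h\le\delta^{1/\beta}<2h$. The $N=h^{-d}$ dyadic cubes of side $h$ are called \emph{cells}. Then
\begin{equation}\label{eq:scales}
nh^d\delta^2\asymp\log n,\qquad \log N\asymp\log n,\qquad \rho_n\ge c\,\delta/\log^2n .
\end{equation}
By A2 and A5, the densities $\mu$ and $q_m$ lie between a constant $\mu_0>0$ and $B$. By compactness, the maps sending $\Pi$ to $V$, $V^+$ and $\Pi^+$, and the map $V\mapsto\Pi$ in~\eqref{eq:simplex}, are bounded and Lipschitz on $\PP$ and its column permutations.

The Chebyshev polynomial $T_D(x)=2^{D-1}\prod_{j=1}^D(x-\zeta_j)$ has its roots in $[-1,1]$. It is bounded by $1$ in absolute value on that interval and increases on $[1,\infty)$. For even $D$ it is at least $-1$ on $\R$. Since $T_D(1+2y)=\cosh(2D\arsinh\sqrt y)$,
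\begin{equation}\label{eq:cheb}
\tfrac12e^{D\sqrt y}\le T_D(1+2y)\le e^{2D\sqrt y}\qquad(0\le y\le1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:test} (Half-Space Test)}

Fix $(u,t)$, put $a=u-t\mathbf 1\in[-1,1]^M$, and define
\[
F(x)=\frac1M\sum_m a_mq_m(x)=\mu(x)\big(\langle u,g^\star(x)\rangle-t\big).
\]
The function $F$ is $\beta$-H\"older with radius $B$, and $\E[a_S\,\phi(X)]=\int F\phi$ for bounded $\phi$.

\textbf{Scales.}
For $i\ge0$, let $P_i$ be the orthogonal projection in $L^2([0,1]^d)$ onto functions that are polynomials of degree less than $\lceil\beta\rceil$ on each dyadic cube of side $2^{-i}h$. Its kernel $k_i(x,x')$ vanishes unless $x$ and $x'$ share such a cube. Rescaling an orthonormal basis shows that $|k_i|\le C(2^{-i}h)^{-d}$. So $P_i$ is uniformly bounded on $L^\infty$, and Taylor's theorem gives $\|P_iF-F\|_\infty\le C\delta2^{-i\beta}$. Put $P_{-1}=0$, $k_{-1}=0$ and $\Delta_i=(P_i-P_{i-1})F$. Then
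\begin{equation}\label{eq:detail}
F=\sum_{i\ge0}\Delta_i,\qquad |\Delta_0|\le|F|+C\delta,\qquad |\Delta_i|\le C\delta2^{-i\beta}\quad(i\ge1).
\end{equation}

\textbf{Pilot.}
Let $\hat q_m(x)$ be the average of $M\mathbf 1\{S=m\}k_0(x,X)$ over the first half of the sample. Its bias is at most $C\delta$. Apply Bernstein's inequality to its $O(N)$ basis coefficients. With probability at least $1-1/n$, the stochastic error is uniformly at most $C\sqrt{\log n/(nh^d)}+C\log n/(nh^d)$. By~\eqref{eq:scales}, the event
\[
\GG=\Big\{\max_m\|\hat q_m-q_m\|_\infty\le\eta\Big\},\qquad\eta=C_1\delta,
\]
has probability at least $1-1/n$ for a suitable $C_1\ge1$.

Condition on a first half for which $\GG$ holds. Put $\hat F=M^{-1}\sum_ma_m\hat q_m$ and $A=\{x:|\hat F(x)|\le2\eta\}$. Then $\|\hat F-F\|_\infty\le\eta$, and $|F|\le3\eta$ on $A$. We will estimate
\[
\Phi=\int_A T_D\Big(1+\frac{2F(x)}{3\eta}\Big)\,dx .
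\]
Fix an odd integer $J>4(M+3)(2\beta+d)/d$.

\begin{lemma}[Multiscale estimation]\label{lem:multi}
There is a constant $c_0\in(0,1]$ with the following property. Let $D$ be the largest even integer at most $c_0\log n$, and let $\nu=n/(4JD)$. From $D$ independent batches of fresh examples, each of Poisson size with mean $\nu$, one can compute $\hat\Phi$ such that
\[
\Pp\big(|\hat\Phi-\Phi|>2e^{-D}\big)\le N^{-1/2}.
\]
\end{lemma}

\begin{proof}
Assume $2\le D\le\log n$. No constant below depends on $D$, and we choose $c_0$ last.

\emph{(i) Truncation.} For $x\in A$ and complex $z$, define
\[
F(x,z)=\sum_{i\ge0}z^i\Delta_i(x),\qquad
T_D\Big(1+\frac{2F(x,z)}{3\eta}\Big)=\sum_{r\ge0}\psi_r(x)z^r .
\]
By~\eqref{eq:detail}, both functions are analytic for $|z|<2^\beta$, and $F(x,1)=F(x)$. On the circle $|z|=2^{\beta/2}$ we have $|F(x,z)|\le C\eta$. The product formula for $T_D$ bounds the second function by $C^D$ there. Cauchy's estimate gives $|\psi_r(x)|\le C^D2^{-r\beta/2}$. Hence, for $I=\lceil C_2D\rceil$ with $C_2$ large enough,
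\begin{equation}\label{eq:bias}
\Big|\Phi-\int_A\sum_{r\le I}\psi_r(x)\,dx\Big|\le e^{-D}.
\end{equation}

\emph{(ii) An unbiased estimate of the truncation.} For batch $j$, put
\[
\hat\Delta_{ij}(x)=\frac1\nu\sum_{(X,S)\in\text{batch }j}a_S\,(k_i-k_{i-1})(x,X),\qquad
\hat F_j(x,z)=\sum_{i\le I}z^i\hat\Delta_{ij}(x).
\]
Define the coefficients $\hat\psi_r$ and the estimator by
\begin{equation}\label{eq:prod}
\sum_r\hat\psi_r(x)z^r=2^{D-1}\prod_{j=1}^D\Big(1-\zeta_j+\frac{2\hat F_j(x,z)}{3\eta}\Big),\qquad
\hat\Phi=\int_A\sum_{r\le I}\hat\psi_r(x)\,dx .
\end{equation}
We have $\E\hat\Delta_{ij}=\Delta_i$, and the factors of the product are independent. A coefficient of order $r\le I$ involves no scale beyond $I$. Therefore $\E\hat\psi_r=\psi_r$ for $r\le I$, and $|\E\hat\Phi-\Phi|\le e^{-D}$ by~\eqref{eq:bias}.

\emph{(iii) Variance.} Write $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. The variance formula for Poisson sums, together with~\eqref{eq:scales} and $D\le\log n$, gives
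\[
\operatorname{Var}\hat\Delta_{ij}(x)\le\frac{C2^{id}}{\nu h^d}\le C2^{id}\delta^2 .
\]
For $x\in A$ and $|z|=2^{-d}$, it follows that
\[
\|\hat F_j(x,z)\|_2\le\sum_{i\ge0}2^{-id}\big(|\Delta_i(x)|+C2^{id/2}\delta\big)\le C\eta .
\]
By independence, the product in~\eqref{eq:prod} has $\|\cdot\|_2$ norm at most $C^D$ on this circle. Cauchy's formula and Minkowski's inequality give $\|\hat\psi_r(x)\|_2\le C^D2^{dr}$. Since $I=\lceil C_2D\rceil$, we obtain
\[
\Big\|\sum_{r\le I}\hat\psi_r(x)\Big\|_2\le C_3^D\qquad(x\in A).
\]
Split the integral defining $\hat\Phi$ over the $N$ cells. Each part has norm at most $C_3^D/N$ and depends only on the examples in its cell. The batches are Poisson processes, so the parts are independent. Thus $\operatorname{Var}\hat\Phi\le C_3^{2D}/N$. Choose $c_0$ so that $(eC_3)^{2D}\le N^{1/2}$ and apply Chebyshev's inequality.
\end{proof}

\textbf{The test.}
Draw $JD$ independent Poisson sizes with mean $\nu$, and fill the batches from the second half of the sample. Their total has mean $n/4$. They can therefore be coupled to ideal independent batches except with probability $e^{-cn}$, on which event the test is arbitrary. Compute $J$ copies of $\hat\Phi$, and let $\tilde\Phi$ be their median. We \emph{reject} if $\sup_x\hat F(x)>\eta$ or $\tilde\Phi>2$.

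For ideal batches, Lemma~\ref{lem:multi} and the choice of $J$ give
\[
\Pp(|\tilde\Phi-\Phi|\ge1)\le2^JN^{-J/4}\le n^{-M-3}.
\]
There are $(n+1)^{M+1}$ pairs $(u,t)$. So with probability at least $1-C/n$, the event $\GG$ holds and $|\tilde\Phi-\Phi|<1$ for every pair. We work on this event.

\textbf{Acceptance.}
If $H_\Pi(u)\le t$, then $F\le0$ by~\eqref{eq:simplex}, so $\hat F\le\eta$. On $A$, the argument of $T_D$ lies in $[-1,1]$. Hence $\Phi\le1$ and $\tilde\Phi<2$.

\textbf{Rejection.}
Let $y=\min\{1,\log(8B/\gamma)/D\}^2$, so that $3\eta y/\mu_0\le C\rho_n$. Suppose $H_\Pi(u)\ge t+3\eta y/\mu_0$, and let $k$ attain the maximum in $H_\Pi(u)$. Then $F\ge3\eta y$ on $\X_k$, and $\X_k$ has volume at least $\gamma/B$.

If $y=1$, then $\hat F\ge2\eta$ on $\X_k$ and the test rejects. Now let $y<1$, and suppose that $\hat F\le\eta$ everywhere. Then $|\hat F|\le\eta$ on $\X_k$, so $\X_k\subset A$. Using~\eqref{eq:cheb} on $\X_k$ and $T_D\ge-1$ elsewhere,
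\[
\Phi\ge-1+\frac{\gamma}{B}\cdot\frac12e^{D\sqrt y}=3 .
\]
Hence $\tilde\Phi>2$ and the test rejects.\qed

\subsection{Proof of Theorem~\ref{thm:mix} (Optimal Composition Recovery)}\label{app:mix}

\begin{lemma}\label{lem:vertex}
If $\Pi,\Pi'\in\PP$ and $|H_\Pi-H_{\Pi'}|\le\xi$ on $[0,1]^M$, then $\dist(\Pi,\Pi')\le C\xi$.
\end{lemma}

\begin{proof}
We may assume that $\xi$ is small. Since $H_\Pi(2u-\mathbf 1)=2H_\Pi(u)-1$, the support functions differ by at most $2\xi$ on $[-1,1]^M$. By duality, the two simplices are within Hausdorff distance $2\xi$ in $\ell^1$.

The linear function $v\mapsto(V^+v)_k$ equals $1$ at $v_k$, so it is at least $1-C\xi$ at some vertex $v'_j$ of the other simplex. That vertex is within $2\xi$ of $V\alpha$ for a probability vector $\alpha$. It follows that $\alpha_k\ge1-C\xi$, and so $\|v'_j-v_k\|_1\le C\xi$. The vertices $v_k$ are uniformly separated, so $k\mapsto j$ is a bijection. Now use that $V\mapsto\Pi$ is Lipschitz.
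\end{proof}

\textbf{Upper bound.}
On the event of Theorem~\ref{thm:test}, we have $|\hat H-H_\Pi|\le C\rho_n+1/n$ on $G_n^M$. Comparing $\hat\Pi$ with the net point nearest to $\Pi$ gives $|H_{\hat\Pi}-H_\Pi|\le C\rho_n$ on the grid. The support functions are $1$-Lipschitz in $\ell^\infty$, so such a bound holds on $[0,1]^M$. Lemma~\ref{lem:vertex} yields $\E\dist(\hat\Pi,\Pi)\le C\rho_n+C/n\le C\rho_n$.

\medskip
The lower bound uses the following standard construction.

\begin{lemma}\label{lem:moments}
For an integer $L\ge1$ and $0<y\le1$, there are probability laws $\omega_0$ on $[0,1]$ and $\omega_1$ on $\{-y\}\cup[0,1]$ with the same first $L$ moments and with $\omega_1(\{-y\})\ge e^{-2L\sqrt y}$.
\end{lemma}

\begin{proof}
Let $0=x_0<\dots<x_L=1$ satisfy $T_L(1-2x_j)=(-1)^j$. Let $\ell_j$ be the value at $-y$ of the $j$th Lagrange basis polynomial for these nodes. Its sign is $(-1)^j$, so $\sum_j|\ell_j|=T_L(1+2y)$. Every polynomial $\phi$ of degree at most $L$ satisfies
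\[
\sum_{j\text{ even}}|\ell_j|\,\phi(x_j)=\phi(-y)+\sum_{j\text{ odd}}|\ell_j|\,\phi(x_j).
\]
The two sides define positive measures of equal mass, which is at most $T_L(1+2y)$. Normalize them and use~\eqref{eq:cheb}.
\end{proof}

\textbf{Base densities.}
Fix an interior point $\Pi^0$ of $\PP$, with columns $\pi_k$ and effective prior $\bar\pi$. Choose disjoint closed dyadic cubes $E_1,\dots,E_K,E,E',E''$ of the same small, fixed size. For small $\varepsilon\ge0$, we take smooth densities $r=(r_1,\dots,r_K)$ with $\sum_kr_k\ge1$ and
\[
r=e_k\text{ on }E_k,\qquad r=e_1\text{ on }E,\qquad r=e_2\text{ on }E',\qquad
r=e_1+\Big(\frac{\bar\pi_1}{\bar\pi_2}-\varepsilon\Big)e_2\text{ on }E'',
\]
where $e_k$ are the coordinate vectors. To construct them, use smooth cutoffs with small disjoint supports to interpolate between these values and a constant vector. Choose that vector so that each $r_k$ integrates to one. If the supports are small enough, its entries lie in $[1/2,2]$, which gives $\sum_kr_k\ge1$. The derivatives of $r$ are bounded uniformly in $\varepsilon$.

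\textbf{Two priors.}
For a small constant $c_1\le1$, set
\[
L=\lceil4\log n\rceil,\quad s=\min\{\log(1/\gamma),\log N\},\quad y=\Big(\frac{s}{4L}\Big)^2,\quad\tau=c_1\delta,\quad\varepsilon=\tau y .
\]
Then $\varepsilon\asymp\rho_n$. Fix a smooth function $\varphi$ with values in $[0,1]$, supported inside the unit cube and equal to $1$ on a subcube, its \emph{plateau}. Let $\varphi_Q$ be its rescaled copy on a cube $Q$. Pair each cell $Q\subset E$ with a cell $Q'\subset E'$. Given numbers $U=(U_Q)$, let $r^U$ agree with $r$ except for
\[
r_2^U=r_2+\tau\sum_{Q\subset E}U_Q(\varphi_Q-\varphi_{Q'}).
\]
Under prior $i\in\{0,1\}$, the $U_Q$ are independent with law $\omega_i$ from Lemma~\ref{lem:moments}. The instances are as follows.
\begin{itemize}
\item Under prior $0$, the mixing matrix is $\Pi^0$ and $p=r^U$.
\item Under prior $1$, the mixing matrix $\Pi^1$ has columns $\pi_1-\varepsilon\pi_2,\ (1+\varepsilon)\pi_2,\ \pi_3,\dots,\pi_K$. The densities are $p_2=(r_2^U+\varepsilon r_1)/(1+\varepsilon)$ and $p_k=r_k$ for $k\ne2$.
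\end{itemize}
In both cases the vector of mixture densities is $\Pi^0r^U$.

\textbf{The instances belong to the model.}
The matrix $\Pi^1$ is row-stochastic and lies in $\PP$ for large $n$. Every $p_k$ integrates to one and is nonnegative. The only case that needs checking is prior $1$ on a cell $Q\subset E$, where
\begin{equation}\label{eq:plateau}
(1+\varepsilon)p_2=\tau(U_Q\varphi_Q+y)\ge0 .
\end{equation}
We have $\sum_kp_k\ge(1-\tau)/(1+\varepsilon)\ge1/2$. The bumps have disjoint supports and $\tau\le(2h)^\beta$, so the H\"older norms are bounded by a constant $B_0$.

For small $\gamma_0$, the cubes $E_k$ supply A3 for all classes under prior $0$, and for the classes $k\ge2$ under prior $1$. By~\eqref{eq:plateau}, the plateaus of the cells with $U_Q=-y$ are anchors for class $1$ under prior $1$. Each of the cells in $E$, whose number has order $N$, has this value with probability at least $e^{-s/2}=\max\{\sqrt\gamma,N^{-1/2}\}$. By Chebyshev's inequality, a fraction at least $\sqrt\gamma/2$ of them do, with probability $1-O(N^{-1/2})$. The anchor mass is then at least $c\sqrt\gamma\ge\gamma$, again for small $\gamma_0$.

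\textbf{The priors are indistinguishable.}
Give the learner a sample of Poisson size with mean $2n$. It contains at least $n$ examples with probability $1-o(1)$. Under either prior, its restrictions to the sets $Q\cup Q'$ and to the remaining region are independent. The last restriction has the same law under both priors.

On one set $Q\cup Q'$, let $\mathcal L_w$ be the likelihood ratio of $U_Q=w$ against $U_Q=0$. The formula for Poisson likelihood ratios gives $\E_0[\mathcal L_w\mathcal L_{w'}]=e^{\Lambda ww'}$, where
\[
\Lambda=\frac{2n\tau^2}{M}\sum_m\pi_{m2}^2\int\frac{(\varphi_Q-\varphi_{Q'})^2}{(\Pi^0r)_m}\le Cc_1^2\log n .
\]
Choose $c_1$ so that $\Lambda\le L/e^2$. The total variation distance between the two laws on $Q\cup Q'$ then satisfies
\[
4\,\mathrm{TV}^2\le\E_0\Big(\int\mathcal L_w\,d(\omega_0-\omega_1)\Big)^2
=\sum_{j>L}\frac{\Lambda^j}{j!}\Big(\int w^j\,d(\omega_0-\omega_1)\Big)^2
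\le4\sum_{j>L}e^{-j}\le4n^{-4}.
\]
There are at most $n$ pairs of cells. So the laws of the whole sample are within total variation $1/n$, and the two error probabilities of any test sum to at least $1-o(1)$.

\textbf{Conclusion.}
The columns of $\Pi^0$ are distinct, so $\dist(\Pi^0,\Pi^1)\ge c\varepsilon$. Suppose an estimator had worst-case risk below a sufficiently small multiple of $\varepsilon$. By Markov's inequality, choosing the nearer of $\Pi^0$ and $\Pi^1$ would give a test with both error probabilities at most $1/4+o(1)$. This is impossible, so $\Rm\ge c\rho_n$.\qed

\subsection{Proof of Theorem~\ref{thm:price} (Price of Missing Priors)}

\emph{(i) The known-prior rate.}
This is the classical rate~\cite{yang}. We check that anchors and alignment do not change it.

For the upper bound, estimate the $q_m$ by projection on cubes of side $h_0\asymp n^{-1/(2\beta+d)}$. The expected $L^1$ error is $O(h_0^\beta+(nh_0^d)^{-1/2})=O(n^{-\kappa})$. Apply $\Pi^+$ to obtain $\hat p$. The plug-in classifier has excess risk at most $2\sum_k\bar\pi_k\|\hat p_k-p_k\|_1$.

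For the lower bound, take $\Pi^0$ and the base densities with $\varepsilon=0$. Tile $E''$ by pairs of cubes $Q,Q'$ of side $h_0$, and add $c\,h_0^\beta\sum_Q\chi_Q(\varphi_Q-\varphi_{Q'})$ to $r_2$, with signs $\chi_Q\in\{\pm1\}$. These instances satisfy A3 and A5. For small $c$, changing one sign changes the law of the sample by at most $1/2$ in Kullback--Leibler divergence. On the plateau of $Q$, the sign $\chi_Q$ determines the Bayes label, with margin at least $ch_0^\beta$. Assouad's lemma~\cite[Sec.~2.7]{tsy} therefore bounds the worst-case excess risk \emph{without} alignment below by $ch_0^\beta\asymp n^{-\kappa}$.

To allow alignment, let $\sigma_f$ minimize the total volume of the sets $E_k\cap\{\sigma\circ f\ne k\}$. This permutation can be computed from $f$. Let $\sigma^\star$ attain the minimum in $\Ex(f)$. The mislabeled volume is at most $C\Ex(f)$ for $\sigma^\star$, and hence also for $\sigma_f$. If the two permutations differ, then for some $k$ every point of $E_k$ is mislabeled by one of them, which forces $\Ex(f)\ge c$. In either case $\sigma_f\circ f$ has unaligned excess risk at most $C\Ex(f)$. Thus $\Rk\ge cn^{-\kappa}$.

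\medskip
\emph{(ii) The prior-free lower bound.}
The inequality $\Rf\ge\Rk$ follows from the definitions. For the other bound, use the priors of Appendix~\ref{app:mix}. Under both, the Bayes label on $E_1$ is $1$, with constant margin. On $E''$ only classes $1$ and $2$ occur, and
\[
\Pp(Y=1)\,p_1-\Pp(Y=2)\,p_2=
\begin{cases}+\varepsilon\bar\pi_2&\text{under prior }0,\\-\varepsilon\bar\pi_2&\text{under prior }1.\end{cases}
\]
Suppose $\Ex(f)\le c\varepsilon$ for a small $c$. After alignment, $f$ then agrees with the Bayes rule on at least two thirds of $E_1$ and of $E''$. So its majority labels on these cubes are equal under prior $0$ and different under prior $1$. As before, a learner with worst-case risk below a small multiple of $\varepsilon$ would distinguish the priors. Hence $\Rf\ge c\rho_n$.

\medskip
\emph{(iii) The prior-free upper bound.}
Run Algorithm~\ref{alg}. For each $\Pi'\in\NN$, let $\mathsf A(\Pi',\cdot)$ have worst-case risk at most $\Rk+1/n$ when the mixing matrix is $\Pi'$. Fix an instance $(\Pi,p)$, and let $P$ be the law of $(X,S)$. From now on, $\Pi'$ denotes a net point within $n^{-2}$ of $\Pi$.

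\textbf{Some candidate is good.}
The laws of the sample under $(\Pi,p)$ and $(\Pi',p)$ are within total variation $C/n$. The excess risks of any classifier under these two instances differ by at most $C/n^2$. Therefore, under $(\Pi,p)$,
\begin{equation}\label{eq:net}
\E\,\Ex\big(\mathsf A(\Pi',\text{original sample})\big)\le\Rk+C/n .
\end{equation}

The pilot model $\hat P$ draws $S$ uniformly and then draws $X$ from the normalized positive part of $\hat q_S$ (uniformly, if that part vanishes). On $\GG$ we have $\chi^2(\hat P\,\|\,P)\le C\delta^2$, because $q_m\ge\mu_0$. Note that $\theta\to0$, since $\kappa<1/2$. Given the first half, the modified second half is an i.i.d.\ sample from $(1-\theta)P+\theta\hat P$. This law has $\chi^2$ divergence $\theta^2\chi^2(\hat P\,\|\,P)$ from $P$. Bound the Kullback--Leibler divergence by $\chi^2$ and apply Pinsker's inequality. On $\GG$, the conditional laws of the modified and original samples are within total variation
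\begin{equation}\label{eq:tv}
C\theta\delta\sqrt n=Cn^{\kappa-1/2}(\log n)^{6+\kappa}\le(\log n)^{-2}.
\end{equation}

On $\GG$, the plug-in candidate for $\Pi'$ has excess risk at most $C\delta$. The best candidate therefore has excess risk at most
\[
\min\big\{C\delta,\ \Ex(\mathsf A(\Pi',\text{modified sample}))\big\}.
\]
This variable is bounded by $C\delta$. By~\eqref{eq:tv}, substituting the original sample changes its conditional expectation by at most $C\delta/\log^2n$. Together with~\eqref{eq:net}, \eqref{eq:scales} and $\Pp(\GG^c)\le1/n$, this gives
\begin{equation}\label{eq:best}
\E\min_{f\text{ candidate}}\Ex(f)\le\Rk+C\rho_n .
\end{equation}

\textbf{Validation finds a good candidate.}
For a classifier $f$, let $Z_f$ be the $M\times K$ matrix with entries $\Pp(S=m,f(X)=j)$. By A1, $S$ and $X$ are independent given $Y$, and $v_k$ is the law of $S$ given $Y=k$. Hence $(V^+Z_f)_{kj}=\Pp(Y=k,f(X)=j)$. The aligned accuracy and its estimate are
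\begin{equation}\label{eq:acc}
\mathrm{Acc}(f)=\max_\sigma\sum_k(V^+Z_f)_{k\sigma(k)},\qquad
\widehat{\mathrm{Acc}}(f)=\max_\sigma\sum_k(\hat V^+\hat Z_f)_{k\sigma(k)} .
\end{equation}
Here $\hat V$ is the vertex matrix of $\hat\Pi$, and $\hat Z_f$ contains the validation frequencies (zero if the validation set is empty). Both expressions are unchanged when the vertices are permuted. Deterministically,
\[
|\widehat{\mathrm{Acc}}(f)-\mathrm{Acc}(f)|\le C\dist(\hat\Pi,\Pi)+C\|\hat Z_f-Z_f\|_\infty ,
\]
so $\hat\Pi$ need not be independent of the validation set.

The validation set has at least $\theta n/4$ elements, except with probability $e^{-\theta n/16}\le1/n$. Condition on which examples were moved, on the modified sample, and on the randomness of $\mathsf A$. The candidates are then fixed, and the validation examples are i.i.d.\ from $P$. There are at most $2n^C$ candidates, so Hoeffding's inequality and a union bound give
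\[
\E\max_f\|\hat Z_f-Z_f\|_\infty\le C\sqrt{\frac{\log n}{\theta n}}+\frac Cn\le Cn^{-\kappa}(\log n)^{-5/2}\le C\rho_n .
\]
By Theorem~\ref{thm:mix}, also $\E\dist(\hat\Pi,\Pi)\le C\rho_n$. The excess risk of the selected candidate exceeds that of the best one by at most $2\max_f|\widehat{\mathrm{Acc}}(f)-\mathrm{Acc}(f)|$. With~\eqref{eq:best}, this proves $\Rf\le\Rk+C\rho_n$.

\medskip
\emph{(iv) The threshold.}
By (i) and~\eqref{eq:price}, we have $\max\{1,c\Gamma_n\}\le\Rf/\Rk\le1+C\Gamma_n$, where
\[
\Gamma_n=n^\kappa\rho_n=\min\Big\{(\log n)^{\kappa},\ \Big(\frac{\log(1/\gamma_n)}{(\log n)^{1-\kappa/2}}\Big)^2\Big\}.
\]
Both limits follow.\qed

\end{document}
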